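# Linear programming with interval right handsides: the approximation threshold of the maximum regret criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabrel, Murat and Remli proposed a penalty model for linear programs with equality constraints and interval right handsides. They optimized its worst case criterion in polynomial time and left the comparison with the maximum regret criterion for future research. We determine how well that criterion can be optimized, for programs with nonnegative variables in which some right handsides may be certain. Suppose that marginal costs are at most a fraction $\theta\in(0,1]$ of the penalty, where $\theta$ is a fixed rational. We define a number $\rho(\theta)$ by a finite-dimensional optimization problem. For every fixed factor above $\rho(\theta)$, a solution whose maximum regret is within that factor of the optimum can be found in polynomial time. Unless NP = RP, no factor below $\rho(\theta)$ is possible. We prove that $\rho(1)=2$ and that $\rho(\theta)=1+\theta/2+9\theta^2/32+O(\theta^3)$. In comparison, the exact ratio of the worst case solution is $1/(1-\theta)$, and that of the best case solution is 2.

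**Keywords:** linear programming, interval right handside, penalty model, maximum regret criterion, approximation, complexity theory.

## 1 Problem statement

When the right handsides of equality constraints are only known to lie in intervals, a solution chosen in advance cannot be feasible for every scenario. Gabrel, Murat and Remli [6] therefore charge a high penalty $p$ per unit of violation. They show that the worst case criterion of this penalty model is optimized by one linear program. Their conclusion proposes to compare it with the maximum regret criterion.

In this paper, we determine how far their polynomial result extends to that criterion. The answer depends on how high the penalty is, which we measure by the ratio $\theta$ of a bound on the marginal costs to $p$. For each fixed rational $\theta\in(0,1]$, we give an approximation algorithm and a lower bound that matches it unless NP = RP. The lower bound concerns *finding* a solution, so it also applies to algorithms that never evaluate a regret.

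For example, let the penalty be twice the bound on the marginal costs. The worst case solution and the best case solution then both have ratio 2. Unless P = NP, the optimal regret cannot be estimated within a smaller factor. Yet the threshold for finding a solution lies between 1.336 and 1.348.

We first recall earlier work and state the main result. We then analyze the worst case and best case solutions. The next two parts give the algorithm and the lower bound, and the last part evaluates the threshold.

## 2 Decision problems under the maximum regret criterion

### 2.1 Uncertainty on objective function coefficients: known results

Averbakh and Lebedev [1] prove that evaluating the maximum regret in a linear program with interval costs is strongly NP-hard. Solving the midpoint scenario gives a 2-approximation, as shown by Kasperski and Zieliński [7] and Conde [4]. More recently, Kasperski and Zieliński [8] point out that hardness of evaluation does not directly give hardness of finding a solution. For the latter task, they obtain a lower bound of about 1.0287 from the Unique Games Conjecture.

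### 2.2 Uncertainty on right handsides: the penalty model

Poursoltani and Delage [11] reformulate two-stage regret problems with uncertain right handsides as adjustable robust problems. We know of no earlier approximation threshold for the model below.

We consider

$$(P^b)\quad \min\{cx : Ax=b,\ x\ge 0\},\qquad \underline b\le b\le\overline b .$$

Some intervals, but not all, may be single points. We suppose that $\overline X=\{x\ge0:\underline b\le Ax\le\overline b\}$ is nonempty and bounded. Following [6], the value of $x\in\overline X$ under scenario $b$ is

$$f_b(x)=cx+p\sum_i|b_i-A_ix| .$$

Let $g(b)=\min_{x\in\overline X}f_b(x)$. This function is convex, and it is computed by a linear program. The three criteria are

$$f_{\rm WOR}(x)=\max_b f_b(x),\qquad f_{\rm BES}(x)=\min_b f_b(x),\qquad f_{\rm REG}(x)=\max_b\,\big(f_b(x)-g(b)\big).$$

We write $x_{\rm WOR}$ and $x_{\rm BES}$ for minimizers of the first two over $\overline X$, and $R^*$ for the minimum of the third. An *$\alpha$-approximation* is an algorithm that returns $x\in\overline X$ with $f_{\rm REG}(x)\le\alpha R^*$.

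An instance has *level* $\theta\in(0,1]$ if, for all scenarios $b,b'$,

$$|g(b)-g(b')|\le\theta p\sum_i|b_i-b'_i| .$$

Every instance has level 1. Suppose that all scenarios are feasible and that the optimal value $v(P^b)$ changes by at most $L$ per unit of any right handside, where $0<L\le p$. Then $g(b)=v(P^b)$ and the instance has level $L/p$. Throughout, $\theta$ is a fixed rational, and $1/(1-\theta)$ means $+\infty$ when $\theta=1$.

### 2.3 Main result

A *profile* consists of a real number $\eta$ and three random variables $T,S,U$ with finitely many values, where $S\in\{-1,1\}$ and $U\in[-1,1]$. One may think of $T$ as the type of a random row, of $S$ as the endpoint chosen by a bad scenario, and of $U$ as the position of a good solution in the interval.

Put $Z=\mathbb E[S\mid T]$ and $M=\mathbb E[U\mid T]$, and let $G$ be the point of $[-\theta,\theta]$ nearest to $Z$. Define

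$$\begin{aligned}
\Lambda&=1-\mathbb E|Z-G|+\min\{-\mathbb E[GZ],\ \eta-\mathbb E[GM]\},\\
\Gamma&=1-\theta+\max\{\eta+\mathbb E|U-\theta S|,\ \ \eta+\mathbb E|U-\theta Z|,\ \ \mathbb E|U-\theta M|\}.
\end{aligned}$$

Let $\rho(\theta)$ be the supremum of $\Lambda/\Gamma$ over the profiles with $\Gamma>0$.

**Theorem 1** *Consider the instances of level $\theta$.*

1. *For every fixed $\alpha>\rho(\theta)$, there is a polynomial time $\alpha$-approximation.*
2. *Unless NP = RP, there is none for any fixed $\alpha<\rho(\theta)$, even when all scenarios are feasible.*
3. *We have*

$$\frac{2}{2-\theta-\frac{1-\theta}{(1+\theta)^2}\cdot\frac{\theta^2}{16}}\ \le\ \rho(\theta)\ \le\ \min\left\{2,\ \frac{2}{2-\theta-\frac{\theta^2}{16}}\right\}.$$

*In particular, $\rho(1)=2$ and $\rho(\theta)=1+\theta/2+9\theta^2/32+O(\theta^3)$ as $\theta\to0$.*

The three statements are proved in Sections 4, 5 and 6. Section 6 is independent of the other two.

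**Remark 1** *The supremum is finite-dimensional. Replacing $U$ by $\mathbb E[U\mid T,S]$ preserves $\Lambda$ and does not increase $\Gamma$. Moreover, only six expectations occur, so by Carathéodory's theorem seven values of $T$ suffice.*

## 3 Best case and worst case criteria

### 3.1 A formula for the maximum regret

Rows with a certain right handside are satisfied by every $x\in\overline X$. Let the other $m$ rows have half-widths $\Delta_i>0$, and put $w_i=\Delta_i/\sum_j\Delta_j$. We map each of these intervals affinely onto $[-1,1]$ and divide all costs by $p\sum_j\Delta_j$. The scenario set becomes $\mathcal B=[-1,1]^m$, and we write

$$\|y\|=\sum_iw_i|y_i|,\qquad\langle y,y'\rangle=\sum_iw_iy_iy'_i .$$

If $u(x)\in\mathcal B$ is the image of $Ax$, then $f_b(x)=cx+\|u(x)-b\|$. The function $g$ is $\theta$-Lipschitz for $\|\cdot\|$. Set

$$d(u,b)=g(u)-g(b)+\|u-b\|,\qquad R(u)=\max_{b\in\mathcal B}d(u,b).$$

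Since $g(u(x))\le cx$, we have $R(u(x))\le f_{\rm REG}(x)$. Conversely, if $x$ minimizes $f_u$, then $f_b(x)\le g(u)+\|u-b\|$, so $f_{\rm REG}(x)\le R(u)$. The problem is thus equivalent to minimizing $R$ over $\mathcal B$. We denote a minimizer by $u^*$.

**Lemma 1** *For every $u\in\mathcal B$,*

$$R(u)=\max_{s\in\{-1,1\}^m}\big\{g(u)-g(s)+1-\langle s,u\rangle\big\},\tag{1}$$

$$R(u)=1-\theta+g(u)+\max_{y\in\mathcal B}\big\{\|u-\theta y\|-g(y)\big\}.\tag{2}$$

*Moreover, $1-\theta\le R^*\le1$.*

**Proof 1** Moving $b_i$ away from $u_i$ to an endpoint does not decrease $d(u,b)$, because $g$ is 1-Lipschitz. For an extreme scenario $s$, we have $\|u-s\|=1-\langle s,u\rangle$. This gives (1).

Given $y$, choose $s$ with $-\langle s,u-\theta y\rangle=\|u-\theta y\|$. Substituting $g(s)\le g(y)+\theta(1-\langle s,y\rangle)$ in (1) gives the inequality $\ge$ in (2). For the reverse inequality, take $y=s$ and use $\|u-\theta s\|\ge\theta-\langle s,u\rangle$.

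Taking $y=u$ in (2) gives

$$R(u)\ge(1-\theta)(1+\|u\|).\tag{3}$$

Finally, let $u$ minimize $g(u)+\frac12\langle u,u\rangle$ over $\mathcal B$. The optimality condition reads $g(u)-g(s)\le\langle u,s-u\rangle$. By (1), $R(u)\le1-\langle u,u\rangle\le1$. ∎

### 3.2 Regret of the two classical solutions

**Theorem 2** *On instances of level $\theta$, the supremum of $f_{\rm REG}(x_{\rm WOR})/R^*$ is $1/(1-\theta)$, and the supremum of $f_{\rm REG}(x_{\rm BES})/R^*$ is 2.*

**Proof 2** The function $d$ satisfies the triangle inequality, so $R(u)\le d(u,u^*)+R^*$.

We have $f_{\rm WOR}=f_0+1$, and therefore $f_{\rm REG}(x_{\rm WOR})\le R(0)$. The triangle inequality gives $R(0)\le(1+\theta)\|u^*\|+R^*$, and (1) gives $R(0)\le1+\theta$. For $\theta<1$, adding these bounds and using (3) yields

$$2R(0)\le(1+\theta)(1+\|u^*\|)+R^*\le\frac{2R^*}{1-\theta}.$$

The solution $x_{\rm BES}$ minimizes $cx$ over $\overline X$. Hence $u=u(x_{\rm BES})$ minimizes $g$, and $x_{\rm BES}$ minimizes $f_u$. It follows that $d(u,u^*)\le d(u^*,u)\le R^*$, so $f_{\rm REG}(x_{\rm BES})\le2R^*$. This is the usual argument for the center of a metric space.

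For tightness, take $\min\{\delta x:x=b\in[0,2]\}$ with $p=1$, $0<\delta\le\theta$ and $\delta<1$. The maximum regret of $x$ is $\max\{(1+\delta)x,(1-\delta)(2-x)\}$, whose minimum is $1-\delta^2$. The solutions $x_{\rm WOR}=1$ and $x_{\rm BES}=0$ have ratios $1/(1-\delta)$ and $2/(1+\delta)$. Let $\delta$ tend to $\theta$ and to 0, respectively. ∎

## 4 Maximum regret criterion: the algorithm

We prove statement 1 of Theorem 1. For $\theta=1$, it follows from Theorem 2 and $\rho(1)=2$. So let $\theta<1$. Fix rationals $\rho'\in[\rho(\theta),2]$ and $\varepsilon>0$ with $\rho'+3\varepsilon/(1-\theta)\le\alpha$. After subtracting a constant from $g$, we may assume that $g(0)=0$, so that $|g|\le1$.

### 4.1 A relaxation

We relax the pair formed by an extreme scenario and the unknown optimum $u^*$. A *state* is a vector $\omega=(q^+,q^-,t^+,t^-,\nu,\nu',r)\in\mathbb R^{4m+3}$ with $q_i^++q_i^-=1$ and $|t_i^\pm|\le q_i^\pm$.

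A state defines a profile. We take $\eta=\nu'-\nu$, and $T=i$ with probability $w_i$. Given $T=i$, the pair $(S,U)$ equals $(\pm1,t_i^\pm/q_i^\pm)$ with probability $q_i^\pm$. We regard $Z=q^+-q^-$, $M=t^++t^-$ and $G$ as vectors of $\mathcal B$. For a fixed $y\in\mathcal B$, the quantities

$$\mathbb E|U-\theta S|=\sum_{i,\pm}w_i|t_i^\pm\mp\theta q_i^\pm|,\qquad \mathbb E|U-\theta y_T|=\sum_{i,\pm}w_i|t_i^\pm-\theta y_iq_i^\pm|$$

are convex piecewise linear functions of $\omega$.

Let $K_0$ be the set of states that satisfy

$$g(Z)\le\nu\le1,\qquad g(M)\le\nu'\le1,\qquad0\le r\le1,\qquad 1-\theta+\nu'-\nu+\mathbb E|U-\theta S|\le r .$$

It is a polytope, described with auxiliary variables by a linear system of polynomial size. For fixed $y,u\in\mathcal B$, define

$$\begin{aligned}
W_y(\omega)&=1-\theta+\nu'-g(y)+\mathbb E|U-\theta y_T|-r,\\
F_u(\omega)&=g(u)+1-\langle Z,u\rangle-\nu-\rho'r .
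\end{aligned}$$

For an extreme scenario $s$, let $\omega_s$ be the state with $S=s_T$, $U=u^*_T$, $\nu=g(s)$, $\nu'=g(u^*)$ and $r=R^*$. By Lemma 1,

$$\omega_s\in K_0,\qquad W_y(\omega_s)\le0\ \text{ for all }y,\qquad\max_sF_u(\omega_s)=R(u)-\rho'R^*.\tag{4}$$

**Lemma 2** *Let $\omega\in K_0$ satisfy $W_Z(\omega)\le\varepsilon$ and $W_M(\omega)\le\varepsilon$ for its own vectors $Z$ and $M$. If $u$ minimizes $g(u)-\langle Z,u\rangle$ over $\mathcal B$, then $F_u(\omega)\le\rho'\varepsilon$.*

**Proof 3** The hypotheses, together with $g(Z)\le\nu$ and $g(M)\le\nu'$, show that the profile of $\omega$ has $0<\Gamma\le r+\varepsilon$.

For $y\in\mathcal B$, put $y'_i=y_i$ if $|Z_i|\le\theta$, and $y'_i=\operatorname{sign}Z_i$ otherwise. Then

$$g(u)-\langle Z,u\rangle\le g(y)+\theta\|y'-y\|-\langle Z,y'\rangle=g(y)-\langle G,y\rangle-\|Z-G\|.$$

Using $y=Z$ and $y=M$, we obtain $g(u)+1-\langle Z,u\rangle-\nu\le\Lambda\le\rho'(r+\varepsilon)$. ∎

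### 4.2 A cutting procedure

Start with $K_0$. While the current polytope is nonempty, compute its point $\omega$ that minimizes

$$|\omega|^2=\sum_{i,\pm}w_i\big((q_i^\pm)^2+(t_i^\pm)^2\big)+\nu^2+\nu'^2+r^2 .$$

Then add one constraint:

- If $W_y(\omega)>\varepsilon$ for $y=Z$ or for $y=M$, add $W_y\le0$ for this fixed vector $y$.
- Otherwise, compute $u$ as in Lemma 2 and add $F_u\ge(\rho'+1)\varepsilon$.

**Proof 4 (Theorem 1, statement 1)** In both cases, $\omega$ violates the new constraint by at least $\varepsilon$. By the Cauchy–Schwarz inequality, $W_y$ and $F_u$ are 3-Lipschitz for $|\cdot|$. The next point $\omega'$ is therefore at distance at least $\varepsilon/3$ from $\omega$. Since $\omega$ has minimum norm in a convex set that contains $\omega'$,

$$|\omega'|^2\ge|\omega|^2+|\omega'-\omega|^2\ge|\omega|^2+\varepsilon^2/9 .$$

On $K_0$ we have $|\omega|^2\le5$, so there are at most $45/\varepsilon^2+1$ rounds. Each round solves linear programs and one convex quadratic program, which takes polynomial time [9]. As the number of rounds is constant, all encoding lengths remain polynomial.

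Let $K$ be $K_0$ together with the added constraints $W_y\le0$. By (4), it contains every $\omega_s$. Let $u^1,\dots,u^k$ be the points used in the other added constraints. The final polytope is empty, so $k\ge1$ and $\min_jF_{u^j}\le3\varepsilon$ on $K$. By linear programming duality, we can compute convex weights $\lambda_j$ such that $\sum_j\lambda_jF_{u^j}\le3\varepsilon$ on $K$.

Put $\bar u=\sum_j\lambda_ju^j$. Since $g$ is convex, $F_{\bar u}\le3\varepsilon$ on $K$. By (4) and $R^*\ge1-\theta$,

$$R(\bar u)\le\rho'R^*+3\varepsilon\le\alpha R^* .$$

The algorithm returns a minimizer of $f_{\bar u}$. ∎

## 5 Maximum regret criterion: the lower bound

We turn an arbitrary profile into hard instances. The general plan of converting the gap of a relaxation into a matching hardness result is familiar from Raghavendra's work on constraint satisfaction [12]. Here, both a bad scenario and a good solution encode the unique satisfying assignment of a formula. Any solution with small regret must be correlated with that scenario, and a linear program detects the correlation.

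### 5.1 A polytope with one hidden point

We use two published results.

**Unique satisfiability (Valiant and Vazirani [15]).** *If a polynomial time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then NP = RP.*

**Smooth strong canonical proofs (Paradise [10]).** *There are constants $Q$ and $\kappa>0$ with the following property. From a formula $\varphi$, one can construct in polynomial time a list of constraints on $N$ variables with values $\pm1$. Each constraint involves at most $Q$ variables, and each variable occurs in at most a fraction $Q/N$ of the constraints. The satisfying assignments of $\varphi$ are in bijection with a set $\Pi\subseteq\{-1,1\}^N$ whose elements satisfy all constraints. Every $\pi\in\{-1,1\}^N$ violates at least a fraction $\kappa\operatorname{dist}(\pi,\Pi)$ of the constraints. Here $\operatorname{dist}$ is the relative Hamming distance, taken to be 1 if $\Pi=\emptyset$.*

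Uniqueness and strong proofs are also combined in [5], for stable clustering. Encoding a proof system by linear constraints goes back at least to Bellare and Rogaway [3]. The next lemma uses the local distributions of Sherali and Adams [14] and the conditioning argument of [2, 13]. It describes the whole polytope in the uniquely satisfiable case, which we need in order to bound $R^*$ from above.

Let $\Sigma=\{-1,1\}^\ell$, a group under the coordinatewise product. We write $\upsilon$ for its uniform distribution, $\delta_h$ for the point mass at $h$, and $\|\cdot\|_1$ for the usual $\ell_1$ norm.

**Lemma 3** *Fix $\ell\ge1$ and $\varepsilon\in(0,1)$. From $\varphi$, one can construct in polynomial time index sets $\mathcal I_1,\dots,\mathcal I_J$, a linear description of a possibly empty polytope $\mathcal M$, and, for each index $I$, a linear map $\mu\mapsto\mu_I$ from $\mathcal M$ to the distributions on $\Sigma$. With $j$ uniform and $I$ uniform in $\mathcal I_j$, the following hold.*

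1. *If $\varphi$ is satisfiable, there are $\mu^*\in\mathcal M$ and elements $h_I\in\Sigma$ such that $\mu_I^*=\delta_{h_I}$ for all $I$.*
2. *If $\varphi$ is unsatisfiable, every $\mu\in\mathcal M$ satisfies $\mathbb E\|\mu_I-\upsilon\|_1\le\varepsilon$.*
3. *If $\varphi$ has exactly one satisfying assignment, then for every $\mu\in\mathcal M$ there are $\lambda_1,\dots,\lambda_J\in[0,1]$ such that $\mathbb E\|\mu_I-\lambda_j\delta_{h_I}-(1-\lambda_j)\upsilon\|_1\le\varepsilon$.*

**Proof 5** Put $C=1+Q/\kappa$, and choose constant integers

$$B\ge\frac{3\ell C}{\varepsilon}\ln\frac{3\ell}{\varepsilon},\qquad J\ge\frac6\varepsilon,\qquad k=\ell B^J,\qquad K\ge\frac{18k}{\varepsilon^2}.$$

*Construction.* Apply the result of Paradise to $\varphi$, and call the variables $X_1,\dots,X_N$. A point of $\mathcal M$ gives, for each set of at most $Kk+Q$ variables, a distribution on their assignments. These distributions must have consistent marginals. Each must be supported on assignments that satisfy all constraints contained in its set.

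An index $I\in\mathcal I_j$ consists of $\ell$ sequences of $B^j$ elements of $\{1,\dots,N\}$, with repetitions allowed. The distribution $\mu_I$ is the law of the $\ell$ products of the variables along these sequences. Any $\pi^*\in\Pi$ gives a point $\mu^*$ as in statement 1.

*Conditioning.* Fix $\mu\in\mathcal M$, and draw $i_1,\dots,i_{Kk}$ independently and uniformly. Let $H_t$ be the average over these indices of the entropy $H(X_{i_{t+1}}\mid X_{i_1},\dots,X_{i_t})$. The sequence $H_t$ is nonincreasing and lies in $[0,\ln2]$. Hence some $t\in\{0,k,\dots,(K-1)k\}$ satisfies $H_t-H_{t+k-1}\le1/K$.

We condition on the first $t$ indices and on the values of their variables. Consider the conditional joint law of the next $k$ variables. Its average Kullback–Leibler divergence from the product of its marginals is

$$\sum_{a=0}^{k-1}(H_t-H_{t+a})\le k/K .$$

By Pinsker's inequality, the average $\ell_1$ distance between these two laws is at most $\sqrt{2k/K}\le\varepsilon/3$. So, for every $j$, treating the variables listed in $I$ as conditionally independent causes an average error of at most $\varepsilon/3$.

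*Conditional means.* For one outcome of the conditioning, let $\xi_i$ be the conditional mean of $X_i$. Put $\gamma=1-\frac1N\sum_i|\xi_i|$, and let $\pi_i\in\{-1,1\}$ be a sign of $\xi_i$.

Each constraint holds with conditional probability 1. If $\pi$ violates it, the union bound shows that the numbers $(1-|\xi_i|)/2$ sum to at least 1 over its variables. Thus $\pi$ violates at most a fraction $Q\gamma/2$ of the constraints, and $\operatorname{dist}(\pi,\Pi)\le Q\gamma/(2\kappa)$. Consequently,

$$\gamma\ge1/C\ \ \text{if }\Pi=\emptyset,\qquad\qquad\frac1N\sum_i|\xi_i-\pi^*_i|\le C\gamma\ \ \text{if }\Pi=\{\pi^*\}.$$

*Scales.* Call $j$ *far* if $B^j\gamma\ge\ln(3\ell/\varepsilon)$, and *near* if $B^j\gamma\le\varepsilon/(3\ell C)$. Consider the law of the $\ell$ products under independence, and average distances over $I\in\mathcal I_j$.

- If $j$ is far, the distance from this law to $\upsilon$ is at most $\ell(1-\gamma)^{B^j}\le\varepsilon/3$.
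- If $j$ is near and $\Pi=\{\pi^*\}$, its distance to $\delta_{h_I}$ is at most $\ell B^jC\gamma\le\varepsilon/3$.

If $\Pi=\emptyset$, every $j$ is far. Averaging over the conditioning proves statement 2.

If $\Pi=\{\pi^*\}$, the choice of $B$ ensures that, for each outcome, at most one $j$ is neither near nor far. That value contributes at most $2/J\le\varepsilon/3$ to the average distance. Let $\lambda_j$ be the probability that $j$ is near. Averaging over the conditioning proves statement 3. ∎

### 5.2 From a polytope to an instance

Let $w_i>0$ be rational weights with sum 1. Let $\mathcal Y\subseteq\mathcal B\times\mathbb R$ be a nonempty polytope, given as a linear image of a bounded polyhedron in standard form. With $p=1$, consider

$$\begin{cases}\min&\zeta+\theta\sum_iw_i(e_i^++e_i^-)\\ s.t&w_i(y_i+e_i^+-e_i^-)=w_ib_i,\qquad b_i\in[-1,1],\\ &(y,\zeta)\in\mathcal Y,\qquad0\le e^+,e^-\le2 .\end{cases}$$

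The last line is written with nonnegative variables and certain right handsides. Every scenario is feasible and $\overline X$ is bounded. The optimal value is $\theta$-Lipschitz, so the instance has level $\theta$ and

$$g(b)=\min_{(y,\zeta)\in\mathcal Y}\{\zeta+\theta\|b-y\|\}.\tag{5}$$

By the triangle inequality, $\|u-\theta b\|-\theta\|b-y\|$ is largest at $b=y$. Formula (2) becomes

$$R(u)=1-\theta+g(u)+\max_{(y,\zeta)\in\mathcal Y}\{\|u-\theta y\|-\zeta\}.\tag{6}$$

We shall take for $\mathcal Y$ the convex hull of two linear images of $\mathcal M$. It is described by two homogenized copies of $\mathcal M$ whose total masses sum to 1.

### 5.3 Finding a solution

**Proof 6 (Theorem 1, statement 2)** Suppose that there is a polynomial time $\alpha$-approximation with $\alpha<\rho(\theta)$. Choose a profile and a rational $\varepsilon\in(0,1)$ such that

$$\Lambda-\alpha(\Gamma+\varepsilon)>\varepsilon.\tag{7}$$

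By continuity, we may assume that its data are rational, that each value of $T$ has positive probability, and that the conditional probabilities given $T$ are dyadic. Then, for some $\ell$, the law of $(S,U)$ given $T=\tau$ is that of $(S_\tau(\sigma),U_\tau(\sigma))$, where $S_\tau,U_\tau$ are fixed functions and $\sigma$ is uniform in $\Sigma$.

*The instance.* Let $\varphi$ have at most one satisfying assignment, and apply Lemma 3. If $\mathcal M$ is empty, we reject $\varphi$. Otherwise, we index the uncertain rows by $(j,I,\tau,\sigma)$, where $I\in\mathcal I_j$, and give them the weights $\Pr[T=\tau]/(J\,|\mathcal I_j|\,|\Sigma|)$. For $\mu\in\mathcal M$, define

$$y^S(\mu)_{j,I,\tau,\sigma}=\sum_{h\in\Sigma}\mu_I(h)S_\tau(h\sigma),\qquad y^U(\mu)_{j,I,\tau,\sigma}=\sum_{h\in\Sigma}\mu_I(h)U_\tau(h\sigma).$$

Let $\mathcal Y$ be the convex hull of all points $(y^S(\mu),0)$ and $(y^U(\mu),\eta)$.

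We regard $Z$, $M$ and $G$ as vectors whose entries depend only on $\tau$. Replacing every $\mu_I$ by $\upsilon$ turns $y^S(\mu)$ into $Z$ and $y^U(\mu)$ into $M$. Moreover, averaging over $\sigma$ gives, for every $\mu$,

$$\langle G,y^S(\mu)\rangle=\mathbb E[GZ],\qquad\langle G,y^U(\mu)\rangle=\mathbb E[GM].\tag{8}$$

*The decision rule.* Run the approximation algorithm on the instance of Section 5.2. Let $x$ be its output, and put $u=u(x)$. Solve the linear program

$$V=\max_{\mu\in\mathcal M}\ \langle y^S(\mu)-Z,\,u\rangle,$$

and accept $\varphi$ if and only if $V>\varepsilon$.

*If $\varphi$ is unsatisfiable,* statement 2 of Lemma 3 gives $\|y^S(\mu)-Z\|\le\varepsilon$ for all $\mu$. Hence $V\le\varepsilon$.

*If $\varphi$ has exactly one satisfying assignment,* put $s=y^S(\mu^*)$ and $\hat u=y^U(\mu^*)$. Then $s$ is an extreme scenario, $g(s)\le0$ and $g(\hat u)\le\eta$. On the rows with a given $j$, the weighted joint distribution of the entries of $(s,\hat u,Z,M)$ is exactly that of $(S,U,Z,M)$ in the profile.

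By statement 3 of Lemma 3, $y^S(\mu)$ is within $\varepsilon$ of the vector that equals $\lambda_js+(1-\lambda_j)Z$ on the rows with index $j$. The same holds for $y^U(\mu)$, with $\hat u$ and $M$ in place of $s$ and $Z$. By convexity,

$$\begin{aligned}
\|\hat u-\theta y^S(\mu)\|&\le\max\{\mathbb E|U-\theta S|,\ \mathbb E|U-\theta Z|\}+\varepsilon,\\
\|\hat u-\theta y^U(\mu)\|&\le\max\{(1-\theta)\mathbb E|U|,\ \mathbb E|U-\theta M|\}+\varepsilon=\mathbb E|U-\theta M|+\varepsilon .
\end{aligned}$$

The last equality follows from $\mathbb E|M|\le\mathbb E|U|$. The maximum in (6) is attained at one of the points that generate $\mathcal Y$. Therefore

$$R^*\le R(\hat u)\le\Gamma+\varepsilon .$$

On the other hand, $\theta\|u-y\|\ge\langle G,u-y\rangle$. So (5) and (8) give

$$g(u)\ge\langle G,u\rangle+\min\{-\mathbb E[GZ],\ \eta-\mathbb E[GM]\}.$$

We substitute this in (1), and use $g(s)\le0$ and $\langle Z-G,u\rangle\le\mathbb E|Z-G|$. We obtain

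$$R(u)\ge\Lambda-\langle s-Z,u\rangle\ge\Lambda-V .$$

Since $R(u)\le f_{\rm REG}(x)\le\alpha(\Gamma+\varepsilon)$, inequality (7) gives $V>\varepsilon$.

The rule is correct in both cases and runs in polynomial time. Hence NP = RP. ∎

### 5.4 Estimating the optimal regret

By Lemma 1, the number $p\sum_i\Delta_i$ estimates the optimal regret, in the original units, within a factor $1/(1-\theta)$. This trivial estimate has the best possible ratio.

**Theorem 3** *Fix $\alpha<1/(1-\theta)$. Unless P = NP, no polynomial time algorithm computes a number in $[R^*,\alpha R^*]$ on all instances of level $\theta$.*

**Proof 7** Choose $\varepsilon$ with $\alpha(1-\theta+\varepsilon)<1$. Apply Lemma 3 with $\ell=1$ to an arbitrary formula $\varphi$, and reject if $\mathcal M$ is empty. Index the rows by $(j,I)$, with weights $1/(J|\mathcal I_j|)$. Let $y(\mu)_{j,I}$ be the mean of $\mu_I$, and let $\mathcal Y$ be the convex hull of the points $(\pm y(\mu),0)$. Then $g\ge0$ and $g(0)=0$.

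If $\varphi$ is unsatisfiable, (6) gives $R^*\le R(0)\le1-\theta+\varepsilon$. If $\varphi$ is satisfiable, $g$ vanishes at two opposite extreme scenarios, and (1) gives $R^*\ge1$. The estimate distinguishes these cases. ∎

## 6 Value of the threshold

**Proof 8 (Theorem 1, statement 3)**

*Upper bound.* Let $\beta=\max\{1,\,2-\theta-\theta^2/16\}$ and $a=\theta/(2-\theta)\le1$. Fix a value of $T$, and let $H$ be the conditional expectation of $|U-\theta S|+|U-\theta M|$. We claim that

$$2-2\theta+H+ZM-Z^2\ge\beta(1-Z^2).\tag{9}$$

After changing the signs of $S$ and $U$ if necessary, we may write $Z=-e$ with $0\le e\le1$.

- If $M\le a$, the triangle inequality gives $H\ge\theta\,\mathbb E\big[|S-M|\bigm|T\big]=\theta(1+eM)$. Hence $H-eM\ge\theta-(1-\theta)ea$.
- If $M\ge a$, Jensen's inequality gives $H\ge(M+\theta e)+(1-\theta)M$. Hence $H-eM\ge(2-\theta-e)a+\theta e\ge\theta-(1-\theta)ea$.

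In both cases, the left side of (9) is at least

$$2-\theta-e^2-(1-\theta)ea=(2-\theta)(1-e^2)-(1-\theta)e(a-e).$$

The first expression is at least $1-e^2$. In the second, the subtracted term is nonpositive if $e\ge a$. If $e\le a$, it is at most

$$\frac{(1-\theta)a^2}{4}=\frac{\theta^2}{16}(1-a^2)\le\frac{\theta^2}{16}(1-e^2).$$

This proves (9).

Since $|Z|\le1$ and $|M|\le1$, we have $\Lambda\le1-\mathbb E[Z^2]$ and $\Lambda\le1+\eta-\mathbb E[ZM]$. We add the first and third terms in the definition of $\Gamma$ and average (9) over $T$. This gives

$$2\Gamma\ge2-2\theta+\eta+\mathbb EH\ge(\beta-1)\big(1-\mathbb E[Z^2]\big)+\big(1+\eta-\mathbb E[ZM]\big)\ge\beta\Lambda .$$

Thus $\rho(\theta)\le2/\beta$.

*Lower bound.* Take $T$ constant, and put

$$e=\frac{\theta}{4(1+\theta)},\qquad D=\frac{\theta+(1-2\theta)e^2}{2},\qquad\eta=-3e^2 .$$

With probability $(1-e)/2$, let $S=1$ and $U=u_+=2e+D/(1-e)$. Otherwise, let $S=-1$ and $U=u_-=2e-D/(1+e)$. Then

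$$Z=G=-e,\qquad M=2e,\qquad\mathbb E[SU]=D-2e^2,\qquad\Lambda=1-e^2 .$$

We check that

$$-\theta\le u_-\le\theta Z\le\theta M\le u_+\le\theta .$$

Using $\theta=4e+4\theta e$, the inequality $u_-\le\theta Z$ reduces to $(3+4\theta)e\le2\theta$, and $u_+\le\theta$ reduces to $2\theta e+(3+2\theta)e^2\ge0$. Both hold. The others follow from $e>0$ and $0\le D\le\theta$.

Hence $\theta S-U$, $U-\theta Z$ and $U-\theta M$ all have the sign of $S$ or vanish. So $\Gamma$ is the largest of

$$1-e^2-D,\qquad1-\theta+D-(5+\theta)e^2,\qquad1-\theta+D-2(1-\theta)e^2 .$$

By the choice of $D$, the first and third numbers are equal, and the second is smaller. Therefore $2\Gamma=(2-\theta)(1-e^2)-(1-\theta)e^2>0$, and

$$\frac\Lambda\Gamma=\frac{2}{2-\theta-(1-\theta)e^2/(1-e^2)}\ge\frac{2}{2-\theta-(1-\theta)e^2}.$$

This is the stated lower bound. ∎

## 7 Conclusion

We have determined how far the polynomial treatment of the penalty model in [6] extends to the maximum regret criterion. The table gives the ratios to the optimal regret on instances of level $\theta$, where some right handsides may be certain.

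| | level $\theta$ | $\theta=1/2$ | $\theta=1$ |
|---|---|---|---|
| worst case solution | $1/(1-\theta)$ | 2 | unbounded |
| best case solution | 2 | 2 | 2 |
| threshold for estimating $R^*$, if P ≠ NP | $1/(1-\theta)$ | 2 | no constant |
| threshold for finding a solution, if NP ≠ RP | $\rho(\theta)$ | between 1.336 and 1.348 | 2 |

For high penalties, the worst case solution can exceed the optimal regret by a fraction of about $\theta$. A polynomial algorithm can remove about half of this excess, and no more unless NP = RP. Under the same assumption, finding a good solution admits a strictly better ratio than estimating the optimal regret, at every level.

We have not obtained a closed form for $\rho(\theta)$ when $0<\theta<1$. We also leave open whether the lower bound of Theorem 1 holds under the weaker assumption P ≠ NP.
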